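# Enforcing All Flip Inequalities of the PESP Polytope in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The flip inequalities describe the split closure of the standard mixed-integer programs for the Periodic Event Scheduling Problem (PESP). They can be separated in pseudo-polynomial time, and finding a most violated one is NP-hard. We ask whether their full strength is nevertheless available in polynomial time when other cutting planes are allowed, and we answer this in the affirmative. Our main result is a deterministic algorithm, polynomial in the binary encoding length of its input, that either confirms that a given rational point satisfies all flip inequalities exactly, or separates the point from the PESP polytope. As a consequence, for every PESP instance with integer data, we can in polynomial time either prove infeasibility or compute a dual bound that is at least the optimum over the flip polytope. We also show that computing this optimum itself is NP-hard. The algorithm collects inequalities of which every timetable violates only a few, and averages them into a valid cut. Its running time has a high degree, so that the contribution is theoretical.

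**Keywords and phrases** Periodic Event Scheduling Problem, Periodic Timetabling, Flip Inequalities, Split Closure, Separation

## 1 Introduction

Many public transport networks run the same timetable every hour, or every few minutes. Such timetables are commonly optimized by means of the *Periodic Event Scheduling Problem* (PESP) of Serafini and Ukovich [18]. Proving that a timetable is optimal requires good dual bounds, and these are hard to obtain: The natural LP relaxation always has the value zero, and the instances of the benchmark library PESPlib [8] have large optimality gaps.

The main source of dual bounds are cutting planes associated with cycles of the network. The classical families are the *cycle inequalities* of Odijk [16] and the *change-cycle inequalities* of Nachtigall [15]. Lindner and Liebchen [12] unified them by reversing arbitrary subsets of arcs. The resulting *flip inequalities* define a polytope $P_{\mathrm{flip}}$, whose integer vertices are the vertices of the PESP polytope $P_{\mathrm{IP}}$. Later, Lindner and Masing [13, Theorem 3.1] identified $P_{\mathrm{flip}}$ with the split closure. We call the optimal value over $P_{\mathrm{flip}}$ the *flip bound*.

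Building on a dynamic program of Borndörfer, Hoppmann, Karbstein and Lindner [4], a violated flip inequality can be found in $O(T^2n^2m)$ time for $n$ events, $m$ arcs and period time $T$ [12, Theorem 14]. This is exponential in the encoding length of $T$. Finding a most violated flip inequality is weakly NP-hard [13, Theorem 4.4], so that pseudo-polynomial time has been regarded as the end of the story.

However, a cutting plane algorithm has no need to cut with the very inequality that is violated. Any valid cut will do. This suggests a question that, to our knowledge, has not been raised:

> *Can one compute, in polynomial time, a dual bound for PESP that is always at least as good as the flip bound?*

In this paper, we show that one can. Given a point, we either confirm that it lies in $P_{\mathrm{flip}}$ or separate it from $P_{\mathrm{IP}}$, in time polynomial in $n$, $m$, $\log T$ and the encoding length of the point (Theorem 7). For integer weights, this yields a polynomial-time algorithm that either proves infeasibility or returns a number between the flip bound and the optimum (Theorem 18). The network and the bounds are arbitrary, and there is no approximation error. In contrast, the flip bound itself is NP-hard to compute, even on instances whose optimum is known in advance (Theorem 6).

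The best-known precedent for such a situation is the theta body of a graph. It is a tractable relaxation of the stable set polytope that satisfies all clique inequalities, although these are NP-hard to separate [9, Chapter 9]. Other hard families of cuts have been approached up to a multiplicative error, e.g., knapsack cover inequalities [1, 5] and the Gomory closure of packing problems [6]. Those results are stated for covering and packing polytopes, where an error can be repaired by scaling. This is not possible here, as $P_{\mathrm{flip}}$ may consist of a single point [12, Example 19].

Several of our ingredients are borrowed. We refine a partial discretization of time on demand, as in dynamic discretization discovery [3], and we compare sums one binary digit at a time, as in circuits for threshold functions [2]. We also use McCormick's linearization of products [14], Tverberg points [10, 17, 19], and the ellipsoid method in its round-or-cut form [5]. The main new step is a linear system with one auxiliary variable that implies exponentially many flip inequalities with different coefficients at once. This system is not valid, but we can say precisely for which timetables it may fail.

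Section 2 recalls the flip inequalities and proves that the flip bound is hard to compute. The separation algorithm is developed in Section 3 and applied to dual bounds in Section 4. We close with open questions in Section 5. Three routine proofs are deferred to the appendix.

## 2 The Flip Polytope

### 2.1 Instances and Polytopes

A PESP instance $(G,T,\ell,u,w)$ consists of

- a directed graph $G=(V,A)$ with $n$ *events* and $m$ arcs, where parallel arcs are allowed,
- an integer *period time* $T\ge 2$,
- bounds $\ell,u\in\mathbb Z^A$ with $0\le \ell<T$ and $0\le u-\ell<T$, and
- weights $w\in\mathbb Z^A_{\ge0}$.

Rational weights can be scaled to integers. All numbers are encoded in binary. We write $[t]_T\in[0,T)$ for the residue of $t$ modulo $T$, and $|t|_T$ for the distance of $t$ to $T\mathbb Z$. All congruences are modulo $T$.

▶ **Definition 1.** *Let $P_{\mathrm{LP}}:=\{y\in\mathbb R^A\mid 0\le y\le u-\ell\}$. An integer vector $y\in P_{\mathrm{LP}}$ is a* feasible slack *if there is a* timetable *$\pi\in\mathbb Z^V$ with $\pi_j-\pi_i\equiv \ell_a+y_a$ for all $a=(i,j)\in A$. The* PESP polytope *$P_{\mathrm{IP}}$ is the convex hull of the feasible slacks, and $\mathrm{OPT}:=\min\{w^ty\mid y\in P_{\mathrm{IP}}\}$.*

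A minimum over the empty set is $\infty$. For each feasible slack, we fix one timetable. The polytopes in [12] carry additional coordinates $z=\Gamma(y+\ell)/T$, where $\Gamma$ is the matrix of an integral cycle basis [11]. These are affine functions of $y$, so that nothing is lost by omitting them.

### 2.2 Flip Inequalities and Closed Walks

It is convenient to regard flipping as a choice that is made while walking through $G$. Each arc $a=(i,j)$ gives rise to four *steps* $e$. A step has an integer *offset* $r(e)$ and two affine functions $p(e)$, $q(e)$ of $y$:

| step $e$ | direction | $r(e)$ | $p(e)$ | $q(e)$ |
|---|---|---|---|---|
| forward | $i\to j$ | $\ell_a$ | $y_a$ | $0$ |
| forward, flipped | $i\to j$ | $u_a$ | $0$ | $u_a-\ell_a-y_a$ |
| backward | $j\to i$ | $-\ell_a$ | $0$ | $y_a$ |
| backward, flipped | $j\to i$ | $-u_a$ | $u_a-\ell_a-y_a$ | $0$ |

At each event we add an *idle* step $i\to i$ with $r=p=q=0$. Let $E$ be the set of all $4m+n$ steps. A *walk* is a sequence of consecutive steps, and we extend $r,p,q$ additively to walks. Note that $p,q\ge0$ on $P_{\mathrm{LP}}$. If $y$ is a feasible slack with timetable $\pi$, then every walk $U$ from $i$ to $j$ satisfies
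$$r(U)+p(U)-q(U)\equiv\pi_j-\pi_i. \tag{1}$$

▶ **Definition 2.** *For a closed walk $W$, set $\alpha(W):=[-r(W)]_T$. The* flip inequality *of $W$ is*
$$(T-\alpha(W))\,p(W)+\alpha(W)\,q(W)\ \ge\ \alpha(W)\,(T-\alpha(W)). \tag{2}$$
*The* flip polytope *$P_{\mathrm{flip}}$ consists of all $y\in P_{\mathrm{LP}}$ that satisfy (2) for all closed walks. The* flip bound *is $\mathrm{OPT}_{\mathrm{flip}}:=\min\{w^ty\mid y\in P_{\mathrm{flip}}\}$.*

If $W$ runs along an oriented cycle $\gamma$ and uses flipped steps exactly on the arcs of a set $F$, then (2) is the inequality of [12, Corollary 10] for $\gamma$ and $F$. By Lemma 4 below, Definition 2 yields the same polytope as in [12, 13].

We will mostly use (2) in another form. Let $W$ be closed, let $\alpha$ be any integer with $\alpha\equiv-r(W)$, abbreviate $p=p(W)$ and $q=q(W)$, and put
$$f:=1+\frac{p-q-\alpha}{T}.$$

▶ **Lemma 3.** *The function $f$ is integer at every feasible slack, and*
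$$\frac{(T-\alpha)p+\alpha q-\alpha(T-\alpha)}{T}\ =\ p-\alpha f\ =\ q+(T-\alpha)(f-1). \tag{3}$$
*In particular, $P_{\mathrm{IP}}\subseteq P_{\mathrm{flip}}$.*

**Proof.** Integrality follows from (1), and (3) follows by substituting $f$. For $\alpha=\alpha(W)$ and $y\in P_{\mathrm{LP}}$, the second expression in (3) is non-negative if $f\le0$, and the third one is non-negative if $f\ge1$. ◀

The next lemma is essentially known [13]. A proof is included in the appendix.

▶ **Lemma 4.** *A point $y\in P_{\mathrm{LP}}$ lies in $P_{\mathrm{flip}}$ if it satisfies (2) for all closed walks that run once along a simple cycle of $G$. In particular, it suffices that $y$ satisfies (2) for all closed walks with exactly $n$ steps and $0<\alpha(W)\le T/2$.*

### 2.3 The Flip Bound Is Hard to Compute

▶ **Example 5.** Let $d_1,\dots,d_s$ be positive integers with sum $2b$ and $d_i\le b$ for all $i$. Set $T:=16sb$ and $V:=\{0,\dots,s\}$. For each $i\ge1$, introduce two parallel arcs from $i-1$ to $i$ with lower bounds $0$ and $d_i$, both of weight $T$. Add an arc $a^*=(0,s)$ with lower bound $T/2+b$ and weight $2T$. All arcs are *free*, i.e., $u_a=\ell_a+T-1$. The network is series-parallel.

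▶ **Theorem 6.** *In Example 5, $\mathrm{OPT}=T^2$. If some subset of the $d_i$ has sum $b$, then $\mathrm{OPT}_{\mathrm{flip}}=T^2$, and otherwise $\mathrm{OPT}_{\mathrm{flip}}\le T^2-4$. Hence computing the flip bound is NP-hard, even on series-parallel networks with only free arcs.*

The proof is in the appendix. In this example, the inequality $w^ty\ge T^2$ is always valid. The difficulty lies only in deciding whether it can be derived from flips. The next section shows that such decisions can always be avoided.

## 3 Separating in Polynomial Time

This section proves our main result.

▶ **Theorem 7.** *There is a deterministic algorithm that, given a PESP instance and $y^*\in\mathbb Q^A$, either correctly asserts that $y^*\in P_{\mathrm{flip}}$, or returns a linear inequality that is valid for $P_{\mathrm{IP}}$ and violated by $y^*$. Its running time is polynomial in $n$, $m$, $\log T$ and the encoding length of $y^*$.*

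For $y^*\in P_{\mathrm{flip}}\setminus P_{\mathrm{IP}}$, either answer may occur. This is why Theorems 6 and 7 are compatible.

The factor $T^2$ in the known algorithm comes from enumerating all offsets of walks. We instead keep a short list of *marked* rounded offsets, and we follow a walk more precisely only as long as it stays close to this list. The algorithm works in rounds. A round that does not settle the matter produces an inequality that cuts off $y^*$. It is valid except for timetables close to one of two unmarked offsets, and these two are then marked. Since a timetable is close to few offsets, it violates few of the inequalities. A suitable average of the inequalities is therefore valid.

### 3.1 Rounding Offsets

Let $H$ be the largest integer $h\ge0$ with $6n2^h\le T$, and $H:=0$ if there is none. In both cases $2^H>T/(12n)$. For a *level* $h\in\{0,\dots,H\}$, define
$$r_h(e):=2^h\left\lfloor r(e)/2^h\right\rfloor,\qquad \rho_h:=n2^h,$$
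and extend $r_h$ additively to walks. Then $r_0=r$, and $6\rho_h\le T$ for $h\ge1$. Every walk $U$ with at most $n$ steps satisfies
$$0\le r(U)-r_h(U)<\rho_h,\qquad |r_h(U)|\le 3nT, \tag{4}$$
and, for $h\ge1$,
$$r_{h-1}(U)-r_h(U)\in\{0,1,\dots,n\}\cdot2^{h-1}. \tag{5}$$

▶ **Definition 8.** *A* label *is a tuple $(i,j,h,c)$ with $i,j\in V$, $1\le h\le H$, $c\in2^h\mathbb Z$ and $|c|\le3nT$. The* level-$h$ label *of a walk $U$ from $i$ to $j$ with at most $n$ steps is $(i,j,h,r_h(U))$. A timetable $\pi$* hits *the label $(i,j,h,c)$ if*
$$|\pi_j-\pi_i-c|_T<4\rho_h.$$

▶ **Lemma 9.** *Every timetable hits at most $L:=64n^4H$ labels.*

**Proof.** Fix $i$, $j$ and $h$. If $(i,j,h,c)$ is hit, then $|c-t|<4\rho_h<T$ for some $t\equiv\pi_j-\pi_i$, and hence $|t|<(3n+1)T$. There are at most $6n+2$ such numbers $t$. For each of them, at most $8n$ multiples of $2^h$ have distance less than $4\rho_h$ to $t$. Finally, $8n(6n+2)\le64n^2$. ◀

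### 3.2 Bundles of Walks

From now on, all closed walks have exactly $n$ steps. For such a walk $W=(e_1,\dots,e_n)$ and $0\le k\le n$, let $W_{\le k}$ consist of the first $k$ steps and $W_{>k}$ of the remaining ones.

Let $M$ be a set of labels, which we call *marked*. For $1\le h\le H$, let $C_h$ consist of $0$ and the last entries of all marked labels of level $h$. Define
$$X_H:=2^H\mathbb Z\cap[-3nT,3nT],$$
and for $1\le h\le H$,
$$X_{h-1}:=\{c_1+c_2-c_3+r_h(e)+t2^{h-1}\mid c_1,c_2,c_3\in C_h,\ e\in E,\ t\in\{0,\dots,n\}\}.$$
These sets are small:
$$|X_H|\le72n^2+1,\qquad |X_{h-1}|\le(|M|+1)^3\,|E|\,(n+1).$$
We say that $W$ is *tracked at level $h$* if $r_h(W_{\le k})\in X_h$ for all $k=0,\dots,n$.

▶ **Definition 10.** *A* bundle *is a non-empty set of closed walks of one of the following two kinds.*

- *An* exact bundle *is given by $o\in V$ and $c\in X_0$. It consists of all closed walks $W$ that start at $o$, are tracked at level $0$, and have $r(W)=c$.*
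- *An* open bundle *is given by an index $k\in\{0,\dots,n\}$ and two unmarked labels $(o,v,h,c)$ and $(v,o,h,c')$. It consists of all closed walks $W$ that are tracked at level $h$ and for which $W_{\le k}$ and $W_{>k}$ have these two level-$h$ labels, respectively.*

In an open bundle, both $c$ and $c+c'$ lie in $X_h$. The number of bundles is therefore polynomial in $n$, $m$, $H$ and $|M|$.

Moreover, the walks of a bundle correspond to the source-sink paths of an acyclic digraph of polynomial size. Its nodes are the triples $(\kappa,i,x)$ with $0\le\kappa\le n$, $i\in V$ and $x\in X_h$, where $h=0$ for an exact bundle. A step $e$ from $i$ to $j$ yields the arcs from $(\kappa-1,i,x)$ to $(\kappa,j,x+r_h(e))$. The source is $(0,o,0)$. The sink is $(n,o,c)$ for an exact bundle and $(n,o,c+c')$ for an open one. For an open bundle, we also delete all nodes with $\kappa=k$ except $(k,v,c)$. In particular, all bundles can be listed in polynomial time.

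▶ **Lemma 11.** *For every set $M$, every closed walk with $n$ steps belongs to some bundle.*

**Proof.** By (4), $W$ is tracked at level $H$. Let $h$ be the smallest level at which $W$ is tracked. If $h=0$, then $W$ lies in an exact bundle. Let $h\ge1$, and suppose that $W$ lies in no open bundle. Then for each $k$, the level-$h$ label of $W_{\le k}$ or that of $W_{>k}$ is marked, so that
$$r_h(W_{\le k})\in C_h\quad\text{or}\quad r_h(W_{>k})\in C_h. \tag{6}$$

Let $j\ge1$ be the smallest index with $r_h(W_{>j})\in C_h$. It exists because $r_h(W_{>n})=0$. Then $r_h(W_{\le j-1})\in C_h$: For $j=1$ this value is $0$, and for $j>1$ we use (6) and the minimality of $j$. Hence
$$r_h(W)=c_1+r_h(e_j)+c_2\qquad\text{for some }c_1,c_2\in C_h.$$

By (6), each value $r_h(W_{\le k})$ lies in $C_h$ or equals $r_h(W)-c_3$ with $c_3\in C_h$. Since $0\in C_h$ and idle steps have offset $0$, it has the form $c_1'+c_2'-c_3'+r_h(e)$ with $c_1',c_2',c_3'\in C_h$ and $e\in E$ in both cases. By (5), $r_{h-1}(W_{\le k})\in X_{h-1}$ for all $k$. Thus $W$ is tracked at level $h-1$, a contradiction. ◀

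### 3.3 Almost Valid Inequalities

All walks of an exact bundle share the same value $\alpha(W)$, so that a shortest path computation separates their flip inequalities. In an open bundle, $\alpha(W)$ is known only approximately. The term $\alpha f$ in (3) is then a product of two quantities that both depend on the walk.

Fix an open bundle $\mathcal B$ with labels $(o,v,h,c)$ and $(v,o,h,c')$. Write
$$\rho:=\rho_h,\qquad \bar\alpha:=[-c-c']_T,$$
and for $W\in\mathcal B$,
$$\beta_W:=r(W)-r_h(W)\in[0,\rho),\qquad \alpha_W:=\bar\alpha-\beta_W,\qquad f_W:=1+\frac{p(W)-q(W)-\alpha_W}{T}.$$
Since $r_h(W)=c+c'$, we have $\alpha_W\equiv-r(W)$, and Lemma 3 applies to $\alpha_W$ and $f_W$.

Suppose that $0<\alpha(W)\le T/2$. Then $\alpha(W)+\beta_W$ is congruent to $\bar\alpha$ and lies in $(0,T/2+\rho)\subseteq(0,T)$. It hence equals $\bar\alpha$, which means that $\alpha_W=\alpha(W)$. In view of Lemma 4, we only need to consider open bundles with
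$$0<\bar\alpha<T/2+\rho,$$
and we call these *relevant*.

▶ **Definition 12.** *Let $\mathcal B$ be a relevant open bundle. If $\bar\alpha\le3\rho$, let $Q(\mathcal B)$ be the set of all $y\in P_{\mathrm{LP}}$ with*
$$p(W)-\bar\alpha f_W\ge0\qquad\text{for all }W\in\mathcal B. \tag{7}$$
*If $\bar\alpha>3\rho$, let $Q(\mathcal B)$ be the set of all $y\in P_{\mathrm{LP}}$ for which there is a single number $\lambda\in[0,1]$ with*
$$p(W)-\bar\alpha f_W+\beta_W\lambda\ge0\qquad\text{for all }W\in\mathcal B, \tag{8}$$
$$p(W)-\bar\alpha f_W+\beta_W\lambda+\rho\,(f_W-\lambda)\ge0\qquad\text{for all }W\in\mathcal B. \tag{9}$$

The variable $\lambda$ acts as a common stand-in for all the $f_W$. We first check that these systems are strong enough.

▶ **Lemma 13.** *Every $y\in Q(\mathcal B)$ satisfies the flip inequalities of all $W\in\mathcal B$ with $0<\alpha(W)\le T/2$.*

**Proof.** For such $W$ we have $\alpha(W)=\alpha_W$, and by (3) we must show that $p(W)-\alpha_Wf_W\ge0$.

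Let $\bar\alpha\le3\rho$. The claim is clear if $f_W\le0$. Otherwise it follows from (7) and $\alpha_W\le\bar\alpha$.

Let $\bar\alpha>3\rho$. Multiply (8) by $1-\beta_W/\rho$ and (9) by $\beta_W/\rho$. The sum is $p(W)-(\bar\alpha-\beta_W)f_W\ge0$. ◀

In general, $Q(\mathcal B)$ need not contain $P_{\mathrm{IP}}$. The following lemma, which is the core of our argument, locates the exceptions.

▶ **Lemma 14.** *Let $y$ be a feasible slack whose timetable $\pi$ hits neither of the two labels of the relevant open bundle $\mathcal B$. Then $y\in Q(\mathcal B)$.*

**Proof.** Let $W\in\mathcal B$. We write $p,q,f,\alpha,\beta$ for $p(W),q(W),f_W,\alpha_W,\beta_W$, evaluated at $y$. By Lemma 3, $f$ is an integer. Put
$$\eta_1:=r(W_{\le k})+p(W_{\le k})-q(W_{\le k})-c,\qquad \eta_2:=r(W_{>k})+p(W_{>k})-q(W_{>k})-c'.$$
Their sum is $\beta+p-q$, that is,
$$\eta_1+\eta_2=\bar\alpha+T(f-1). \tag{10}$$
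By (1), $\eta_1\equiv\pi_v-\pi_o-c$ and $\eta_2\equiv\pi_o-\pi_v-c'$. As neither label is hit, $|\eta_1|,|\eta_2|\ge4\rho$. On the other hand, (4) gives $-q\le\eta_i\le p+\rho$ for $i=1,2$. Consequently,
$$\max(\eta_1,\eta_2)\ge0\ \Rightarrow\ p\ge3\rho,\qquad\qquad \min(\eta_1,\eta_2)\le0\ \Rightarrow\ q\ge4\rho. \tag{11}$$

*Case 1: $\bar\alpha\le3\rho$.* We verify $p\ge\bar\alpha f$. This is trivial for $f\le0$. If $f=1$, then $\eta_1+\eta_2=\bar\alpha>0$ by (10), and (11) yields $p\ge3\rho\ge\bar\alpha$. If $f\ge2$, then
$$p\ \ge\ p-q\ =\ \bar\alpha-\beta+T(f-1)\ \ge\ \bar\alpha+(T-\rho)(f-1)\ \ge\ \bar\alpha f,$$
because $T-\rho\ge5\rho\ge\bar\alpha$.

*Case 2: $\bar\alpha>3\rho$.* Set
$$\lambda:=\begin{cases}1&\text{if }[\pi_v-\pi_o-c]_T<\bar\alpha,\\ 0&\text{otherwise.}\end{cases}$$
This choice does not depend on $W$, and $\lambda=1$ holds if and only if $[\eta_1]_T<\bar\alpha$. Let $S:=p-\alpha f$. The left-hand sides of (8) and (9) are $S-\beta(f-\lambda)$ and $S+(\rho-\beta)(f-\lambda)$. Since $0\le\beta<\rho$, it suffices to prove
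$$S\ge\rho\,|f-\lambda|.$$
Note that $\alpha>\bar\alpha-\rho>2\rho$ and $T-\alpha\ge T-\bar\alpha>T/2-\rho\ge2\rho$. We use both expressions for $S$ from (3).

- If $f\ge2$, then $S=q+(T-\alpha)(f-1)\ge2\rho(f-1)\ge\rho f\ge\rho|f-\lambda|$.
- If $f\le-1$, then $S=p+\alpha|f|\ge2\rho|f|\ge\rho(|f|+1)\ge\rho|f-\lambda|$.
- If $f=1$, then $S=q\ge0$, and we are done unless $\lambda=0$. Were both $\eta_1$ and $\eta_2$ positive, (10) would give $0<\eta_1<\bar\alpha$ and thus $\lambda=1$. So $\lambda=0$ implies $q\ge4\rho$ by (11).
- If $f=0$, then $S=p\ge0$, and we are done unless $\lambda=1$. Were both $\eta_1$ and $\eta_2$ negative, (10) would give $\bar\alpha-T<\eta_1<0$, hence $[\eta_1]_T>\bar\alpha$ and $\lambda=0$. So $\lambda=1$ implies $p\ge3\rho$ by (11). ◀

We can now describe one round of the algorithm.

▶ **Proposition 15.** *Given a rational point $y^*\in P_{\mathrm{LP}}$ and a set $M$ of marked labels, one can do one of the following, in time polynomial in $n$, $m$, $\log T$, $|M|$ and the encoding length of $y^*$:*

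*(a) assert correctly that $y^*\in P_{\mathrm{flip}}$;*

*(b) find a flip inequality violated by $y^*$;*

*(c) find two unmarked labels and a rational affine function $g$ with $g(y^*)=-1$, such that $g(y)\ge0$ for every feasible slack $y$ whose timetable hits neither label.*

**Proof.** List all bundles. For each exact bundle, minimize the left-hand side of (2) at $y^*$ by a shortest path computation. If a violated inequality appears, return it as outcome (b).

Next, consider a relevant open bundle $\mathcal B$. The quantities $p(W)$, $q(W)$ and $\beta_W$ are sums over the steps of $W$, and
$$f_W=1-\frac{\bar\alpha}{T}+\frac{p(W)-q(W)+\beta_W}{T}.$$
Hence each left-hand side in (7)–(9) is a term independent of $W$ plus the cost of the path $W$ in the acyclic digraph of $\mathcal B$. This term and all arc costs are affine functions of $(y,\lambda)$.

In an acyclic digraph, all source-sink paths cost at least $\delta$ if and only if there are node potentials that increase by at most the cost along each arc, and by at least $\delta$ from the source to the sink. Introducing one set of potentials for each family of inequalities, we obtain a system of polynomial size with
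$$Q(\mathcal B)=\{y\mid \exists\,\xi:\ B_1y+B_2\xi\ge b_0\}.$$
Linear programming decides whether $y^*\in Q(\mathcal B)$. If not, it finds by Farkas' lemma a vector $\nu\ge0$ with $\nu^tB_2=0$ and $\nu^t(B_1y^*-b_0)=-1$. The function $g(y):=\nu^t(B_1y-b_0)$ is non-negative on $Q(\mathcal B)$. By Lemma 14, $g$ and the two labels of $\mathcal B$ constitute outcome (c).

Suppose finally that neither (b) nor (c) has occurred, and let $W$ be a closed walk with $n$ steps and $0<\alpha(W)\le T/2$. By Lemma 11, $W$ lies in an exact bundle or in an open bundle, and such an open bundle is relevant. In the first case, its flip inequality has been checked. In the second case, it holds by Lemma 13. Lemma 4 now gives $y^*\in P_{\mathrm{flip}}$. ◀

### 3.4 From Almost Valid to Valid Inequalities

We will use the following standard form of the ellipsoid method twice. Its derivation from [9] is recalled in the appendix.

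▶ **Lemma 16.** *Let $Z\subseteq\mathbb R^m$ be a polytope, possibly empty, that can be described by rational inequalities each of encoding length at most a known number $\varphi$. Consider a procedure that, given a rational point, either* accepts *it or returns an inequality that is valid for $Z$ and violated by the point. Assume that it runs in time polynomial in the encoding lengths of the point and of some fixed input. Then one can find an accepted point or conclude that $Z=\emptyset$, in time polynomial in $m$, $\varphi$ and the length of the fixed input.*

The next lemma turns many almost valid inequalities into a valid one. It rests on a weak algorithmic version of Tverberg's theorem [19]. Peeling off simplices around a deep point is a known technique, see [10, 17]. We give the short deterministic argument that we need.

▶ **Lemma 17.** *Let $Y\subseteq\mathbb R^m$ and $y^*\in\mathbb Q^m$, let $L\ge0$ be an integer, and let $N>(m+1)^2L$. Suppose that $g_1,\dots,g_N$ are rational affine functions with $g_t(y^*)=-1$, and that at each $y\in Y$, at most $L$ of them are negative. Given $y^*$, $L$ and the $g_t$, one can compute in polynomial time an affine function $g$ with $g(y^*)=-1$ and $g\ge0$ on $Y$.*

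**Proof.** Write $g_t(y)=\langle b_t,y-y^*\rangle-1$. It suffices to find $b\in\mathbb Q^m$ and pairwise disjoint index sets $I_0,\dots,I_L$ such that
$$b\in\operatorname{conv}\{b_t\mid t\in I_j\}\qquad\text{for all }j=0,\dots,L.$$
Indeed, put $g(y):=\langle b,y-y^*\rangle-1$. For each $y\in Y$, some set $I_j$ contains no index $t$ with $g_t(y)<0$, and $g(y)$ is a convex combination of the values $g_t(y)$ with $t\in I_j$.

Let $Z$ be the intersection of the polytopes $\operatorname{conv}\{b_t\mid t\in I\}$ over all $I\subseteq\{1,\dots,N\}$ with $|I|\ge N-(m+1)L$. Any $m+1$ of these index sets have a common element, because $N>(m+1)^2L$. By Helly's theorem, $Z\neq\emptyset$. Each of the intersected polytopes, and hence $Z$, is described by inequalities of polynomial encoding length [9, Lemma 6.2.4].

Given a point $b$, start with $I=\{1,\dots,N\}$ and do the following for $j=0,\dots,L$. Test by linear programming whether $b\in\operatorname{conv}\{b_t\mid t\in I\}$.

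- If so, a basic solution provides a subset $I_j\subseteq I$ of size at most $m+1$ with the same property. Remove $I_j$ from $I$.
- If not, stop and return an inequality separating $b$ from this convex hull. It is valid for $Z$, since at most $(m+1)L$ indices have been removed.

Accept $b$ if all $L+1$ tests succeed. As $Z\ne\emptyset$, Lemma 16 finds an accepted point. ◀

**Proof of Theorem 7.** If $y^*\notin P_{\mathrm{LP}}$, return a violated variable bound. Otherwise let $L$ be as in Lemma 9, set $N:=(m+1)^2L+1$, and start with $M=\emptyset$. For $t=1,\dots,N$, apply Proposition 15:

- In outcome (a), assert that $y^*\in P_{\mathrm{flip}}$ and stop.
- In outcome (b), return the flip inequality, which is valid by Lemma 3, and stop.
- In outcome (c), store the function as $g_t$ and add the two labels to $M$.

Suppose that all $N$ rounds end with outcome (c), and let $y$ be a feasible slack. Whenever $g_t(y)<0$, the timetable of $y$ hits a label that was newly marked in round $t$. No label is newly marked in two different rounds. By Lemma 9, at most $L$ of the values $g_t(y)$ are therefore negative. Apply Lemma 17 to the set $Y$ of all feasible slacks, and return the resulting inequality $g\ge0$. It is valid for $P_{\mathrm{IP}}$ and violated by $y^*$.

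There are $N=O(m^2n^4\log T)$ rounds, and $|M|\le2N$ throughout. A round depends on the previous ones only through $M$, so that encoding lengths do not accumulate. The total running time is hence polynomial. ◀

## 4 Dual Bounds

We now answer the question from the introduction.

▶ **Theorem 18.** *There is a deterministic polynomial-time algorithm that, given a PESP instance with integer weights, either correctly asserts infeasibility, or returns a point $y\in P_{\mathrm{flip}}$ and an integer $K$ with*
$$\mathrm{OPT}_{\mathrm{flip}}\ \le\ w^ty\ \le\ K\ \le\ \mathrm{OPT}.$$

**Proof.** The vertices of $P_{\mathrm{IP}}$ are integer points of $[0,T)^A$. Hence $P_{\mathrm{IP}}$ is described by inequalities whose encoding length is polynomial in $m$ and $\log T$ [9, Lemma 6.2.4].

For an integer $K$, apply Lemma 16 to
$$Z_K:=\{y\in P_{\mathrm{IP}}\mid w^ty\le K\}.$$
The procedure first checks $w^ty\le K$ and then calls Theorem 7. We either obtain $y\in P_{\mathrm{flip}}$ with $w^ty\le K$, in which case we call $K$ *successful*, or we learn that $Z_K=\emptyset$.

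If $w^t(u-\ell)$ is unsuccessful, the instance is infeasible. Otherwise, note that $-1$ is unsuccessful. Success need not be monotone in $K$, but bisection still maintains an unsuccessful lower and a successful upper endpoint. It ends with a successful $K$ for which $K-1$ is unsuccessful. Then $\mathrm{OPT}>K-1$. As $\mathrm{OPT}$ is an integer or $\infty$, we conclude that $\mathrm{OPT}\ge K$. ◀

Whenever the flip inequalities settle an instance, the algorithm does so as well.

▶ **Corollary 19.** *The algorithm of Theorem 18 has the following properties.*

1. *If $P_{\mathrm{flip}}=\emptyset$, then it asserts infeasibility.*
2. *If the instance is feasible and $\lceil\mathrm{OPT}_{\mathrm{flip}}\rceil=\mathrm{OPT}$, then $K=\mathrm{OPT}$.*
3. *If $w^ty$ has a unique minimizer over $P_{\mathrm{flip}}$, and this minimizer is a feasible slack, then the algorithm returns it, and it is an optimal solution of the PESP instance.*

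**Proof.** The first two statements are immediate. In the third, $\mathrm{OPT}_{\mathrm{flip}}=\mathrm{OPT}$, so that the returned point minimizes $w^ty$ over $P_{\mathrm{flip}}$. ◀

Linear side constraints, such as bounds on the variables $z$, can be treated in the same way. For a polyhedron $R$ given by a list of rational inequalities, Lemma 16 and Theorem 7 find a point of $P_{\mathrm{flip}}\cap R$ or prove that $P_{\mathrm{IP}}\cap R=\emptyset$, again in polynomial time.

## 5 Conclusion

The NP-hardness results for flip inequalities concern the identification of particular inequalities. They do not limit the quality of the dual bounds that can be computed efficiently. With the help of other valid cuts, all flip inequalities, and with them all cycle and change-cycle inequalities, can be enforced exactly and in polynomial time.

Two limitations remain. First, the points accepted by our algorithm need not form a convex set. We do not know whether there is always a polytope between $P_{\mathrm{IP}}$ and $P_{\mathrm{flip}}$ with an extended formulation of size polynomial in $n$, $m$ and $\log T$. Second, the algorithm is only weakly polynomial, relies on the ellipsoid method, and has a very high degree. We have not implemented it, and for $T=60$ it offers no advantage over the known dynamic program. It would be interesting to see whether marking offsets on demand leads to a practical separation routine for timetables with a fine time resolution.

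## A Appendix

**Proof of Lemma 4.** Let $W$ be a closed walk. Inequality (2) is trivial if $\alpha(W)=0$, so let $\alpha:=\alpha(W)>0$. Define
$$\phi(t):=\min\left\{\frac{[t]_T}{\alpha},\frac{T-[t]_T}{T-\alpha}\right\}=\min\left\{\frac{p}{\alpha}+\frac{q}{T-\alpha}\ \middle|\ p,q\ge0,\ p-q\equiv t\right\}.$$
The second expression shows that $\phi$ is subadditive. Moreover, $\phi(0)=0$ and $\phi(\alpha)=1$.

Decompose the steps of $W$ into closed walks $W_i$ without repeated events, and write $\alpha_i,p_i,q_i$ for their data. We claim that
$$\frac{p_i}{\alpha}+\frac{q_i}{T-\alpha}\ge\phi(\alpha_i). \tag{12}$$
There are three possibilities for $W_i$.

- It is an idle step. Then $\alpha_i=0$ and (12) is trivial.
- It traverses one arc back and forth. Then $p_i-q_i=-r(W_i)\equiv\alpha_i$, and (12) follows from the definition of $\phi$.
- It runs once along a simple cycle. If $\alpha_i=0$, then (12) is trivial. Otherwise $p_i/\alpha_i+q_i/(T-\alpha_i)\ge1$ by hypothesis. The left-hand side of (12) is then at least $\min\{\alpha_i/\alpha,\,(T-\alpha_i)/(T-\alpha)\}=\phi(\alpha_i)$.

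Summing (12) and using $\sum_i\alpha_i\equiv\alpha$, we obtain $p(W)/\alpha+q(W)/(T-\alpha)\ge\phi(\alpha)=1$. This is (2).

For the second statement, note that a simple cycle has at most $n$ arcs and can be padded with idle steps. Reversing a closed walk exchanges $p$ and $q$ and negates $r$. For $\alpha(W)>0$, this replaces $\alpha(W)$ by $T-\alpha(W)$ and leaves (2) unchanged. ◀

**Proof of Theorem 6.** Call the $2s$ parallel arcs *short*. Let $\Sigma(y)$ be the sum of their slacks plus $2y_{a^*}$, so that $w^ty=T\,\Sigma(y)$.

*The optimum.* For a timetable $\pi$, put $t_i:=[\pi_i-\pi_{i-1}]_T$. The $i$-th pair of short arcs contributes $2t_i-d_i$ to $\Sigma$ if $t_i\ge d_i$, and $2t_i+T-d_i$ otherwise. In both cases this is at least $d_i$.

- If $t_i<d_i$ for some $i$, then $\Sigma\ge(T-d_i)+(2b-d_i)\ge T$.
- Otherwise, let $\tau:=\sum_it_i\ge2b$. The short arcs contribute $2\tau-2b$, which is at least $T$ if $\tau\ge T/2+b$. If $\tau<T/2+b$, then $y_{a^*}=\tau+T/2-b\ge T/2$, and again $\Sigma\ge T$.

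The choice $t_1=d_1+T/2-b$ and $t_i=d_i$ for $i>1$ gives $\Sigma=T$. Hence $\mathrm{OPT}=T^2$.

*The flip bound.* The simple cycles are the $s$ pairs of short arcs and the cycles through $a^*$. For $J\subseteq\{1,\dots,s\}$, let $W_J$ be the closed walk without flipped steps that goes from $0$ to $s$ along short arcs and returns along $a^*$. It uses the arc with lower bound $d_i$ exactly if $i\in J$. With $d(J):=\sum_{i\in J}d_i$, we have
$$\alpha(W_J)=T/2+b-d(J).$$

If $d(J)=b$, then both $J$ and its complement yield the flip inequality $p+q\ge T/2$. Their sum is $\Sigma(y)\ge T$, so that $\mathrm{OPT}_{\mathrm{flip}}=T^2$.

Now assume that $d(J)\ne b$ for all $J$. Let $\sigma:=T/4-1/T$, and define $y^*$ to be $\sigma/s$ on each short arc and $\sigma$ on $a^*$. Then $y^*\in P_{\mathrm{LP}}$ and $w^ty^*=4T\sigma=T^2-4$. By Lemma 4, it remains to check (2) on simple cycles with $\alpha>0$, up to reversal.

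- For $W_J$, we have $p=q=\sigma$. Inequality (2) reads $T^2/4-1\ge T^2/4-(b-d(J))^2$, which is true.
- For the $i$-th pair without flipped steps, we have $p=q=\sigma/s\ge d_i=\min\{\alpha,T-\alpha\}$. Hence $p/\alpha+q/(T-\alpha)\ge1$.
- Suppose that some arc $a$ of the cycle is flipped. It contributes $T-1-y^*_a$ to $p+q$. Every other arc $a'$ contributes at least $y^*_{a'}$, because $y^*_{a'}\le(T-1)/2$, and these values sum to at least $y^*_a$. Hence $p+q\ge T-1\ge\max\{\alpha,T-\alpha\}$, which implies (2).

Thus $y^*\in P_{\mathrm{flip}}$ and $\mathrm{OPT}_{\mathrm{flip}}\le T^2-4$. Deciding whether some $J$ has $d(J)=b$ is the NP-complete problem PARTITION [7], where $d_i\le b$ may be assumed. ◀

**Proof of Lemma 16.** By [9, Theorem 6.4.1], there is an oracle-polynomial algorithm with the following property. Given $m$, $\varphi$ and a strong separation oracle for a polyhedron in $\mathbb R^m$ that is described by inequalities of encoding length at most $\varphi$, it finds a point of the polyhedron or asserts that the polyhedron is empty.

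Run this algorithm, answer its queries by the given procedure, and stop as soon as a point is accepted. Until then, all answers are correct both for $Z$ and for the empty set, so that the polynomial time bound applies. If no point is ever accepted, then the run is a correct run for the empty set and must end by asserting emptiness. It is also a correct run for $Z$, and hence $Z=\emptyset$. ◀
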